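# A converse to the Pareto diversification penalty: Decreasing densities, arbitrary dependence, and super-Pareto mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a weighted average of identically distributed risks, arbitrarily dependent and not all equal, can dominate one such risk in first-order stochastic dominance. For distributions with an eventually decreasing density, this is possible if and only if the distribution has a super-Pareto mixture component, whatever the number of risks and their positive weights. We construct decreasing densities with arbitrarily heavy tails for which no dependence structure works, and we show that the density assumption cannot be dropped. For non-negative risks with tail asymptotic to $c/t$, the integrated diversification penalty is at most $c$ times the entropy of the weights, and dominance for all weights forces multivariate regular variation.

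## 1 Introduction

Pareto distributions with infinite mean are standard models for catastrophic losses, and pooling such losses can make every participant worse off. Write $X\le_{\rm st}Y$ if $\mathbb P(X>t)\le\mathbb P(Y>t)$ for all $t$. Chen, Embrechts and Wang (2025), cited below as CEW, proved that

$$X_1\le_{\rm st}\theta_1X_1+\dots+\theta_nX_n \tag{1}$$

for non-negative weights summing to one, when the risks are identically distributed, weakly negatively associated and *super-Pareto*, that is, non-constant increasing convex transforms of a Pareto risk with tail parameter one. They also showed that, for positive weights and finite mean, no dependence structure gives (1) unless $X_1=\dots=X_n$.

These two results leave a gap. Fix a marginal distribution $F$ and let the dependence be chosen freely. For which $F$ can (1) hold with risks that are not all equal? The answer limits every extension of the CEW theorem to other margins, under any dependence assumption.

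Our main result, Theorem 1, gives the answer when $F$ has an eventually decreasing density. Such risks exist if and only if

$$F=\varepsilon G+(1-\varepsilon)H \tag{2}$$

for some $\varepsilon\in(0,1]$, some super-Pareto distribution $G$ and some distribution $H$. The "if" part follows quickly from CEW, and the new content is the "only if" part. If the density is decreasing on the whole support, the admissible distributions are exactly the mixtures of super-Pareto distributions.

The appearance of this class is not obvious. Inequality (1) has been extended to larger classes by Chen and Shneer (2026), Arab et al. (2025) and Müller (2025); see also Vincent (2025) and Chen, Lin and Wang (2026). These extensions suggest that the super-Pareto class was an artefact of the original proof. By Theorem 1, however, any distribution with an eventually decreasing density that appears in such an extension, present or future, has the form (2). Nor is (2) a matter of tail heaviness: it fails for some decreasing densities whose tails are heavier than any tail prescribed in advance.

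Several obstructions to (1) under arbitrary dependence are known. The finite-mean result of CEW was extended to different margins by Imamura and Kato (2026), and to risks with integrable positive parts by Chen, Lin and Wang (2026). The closest earlier result is Theorem 3.28 of Mohammed (2025). It treats non-negative risks with possibly different margins, and for identical margins it gives the necessary condition $\limsup_{t\to\infty}t\,\mathbb P(X_1>t)>0$. For identical margins and no other assumption, we strengthen this to a positive lower limit, and we show that even the stronger condition is insufficient. Müller (2026) shows that discrete risks cannot satisfy (1) for all weights at once, under a mild condition on their joint support.

Section 2 states and proves the main result and presents examples that mark its limits. Section 3 concludes.

Throughout, $n\ge2$, and monotonicity is meant in the weak sense. We write $\Delta_n$ for the standard simplex and $\Delta_n^+$ for its points with positive coordinates. We identify a distribution function $F$ with its probability measure and put $\bar F=1-F$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_+=x\vee0$.

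## 2 Stochastic dominance under arbitrary dependence

### 2.1 Penalties and super-Pareto components

Let $Y$ denote a Pareto(1) random variable, so that $\mathbb P(Y>t)=1/t$ for $t\ge1$. A distribution is *super-Pareto* if it is the law of $\varphi(Y)$ for an increasing, convex and non-constant function $\varphi$. In particular, let $\psi$ be continuous, concave, increasing and unbounded on $[a,\infty)$, with $\psi(a)=1$. Then $1/\psi$ is a super-Pareto survival function, as one sees by taking $\varphi=\psi^{-1}$ on $[1,\infty)$ and $\varphi=a$ on $(-\infty,1)$.

We use two facts from CEW (their Theorem 1(i) and Lemma 2).

- Independent risks with a common super-Pareto distribution $G$ satisfy (1). For $\theta\in\Delta_n^+$ the dominance is *strict*, meaning that the survival functions are strictly ordered wherever $0<\bar G<1$.
- Relation (1) is preserved when one increasing convex function is applied to every $X_i$.

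**Definition 1.** A distribution $F$ on $\mathbb R$ *admits a penalty at* $\theta\in\Delta_n^+$ if there are $X_1,\dots,X_n\sim F$, not all almost surely equal, that satisfy (1). A distribution $G$ is a *component* of $F$ if $\varepsilon G\le F$ as measures for some $\varepsilon\in(0,1]$, that is, if (2) holds for some $H$.

**Definition 2.** A distribution has an *eventually almost decreasing density* if, on some half-line $[x_0,\infty)$, it has a density $f$ such that, for some $K\ge1$,

$$f(y)\le Kf(x)\quad\text{for all }y\ge x\ge x_0. \tag{3}$$

Definition 2 covers eventually decreasing densities. By Potter's bounds, it also covers regularly varying densities of negative index (Bingham et al. 1987). It places no restriction on $F$ below $x_0$.

### 2.2 The main result

**Theorem 1.** *Let $X\sim F$ and $\theta\in\Delta_n^+$.*

*(i) Suppose that $F$ admits a penalty at $\theta$. Let $V$ be uniform on $[\min_i\theta_i,1]$ and independent of $X$. Then the law of $VX$ has a component $G$ on $(0,\infty)$ such that $t\bar G(t)$ is increasing. In particular,*

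$$\liminf_{t\to\infty}t\bar F(t)>0. \tag{4}$$

*(ii) If $F$ has an eventually almost decreasing density, the following are equivalent.*

- *(C1) $F$ admits a penalty at $\theta$.*
- *(C2) $F$ has a super-Pareto component.*
- *(C3) There are $c>0$ and $t_1<t_2<\cdots$ such that, for all $k$,*
$$t_{k+2}-t_{k+1}\ge2(t_{k+1}-t_k)\quad\text{and}\quad\mathbb P(t_k<X\le t_{k+1})\ge c\,2^{-k}.$$
- *(C4) For every $m\ge2$ there are $X_1,\dots,X_m\sim F$, not all almost surely equal, that satisfy (1) for all weights in $\Delta_m$ simultaneously.*

*(iii) Suppose that $F$ is concentrated on $(z,\infty)$ for some $z\in\mathbb R$ and has a decreasing density there. Then (C1)–(C4) hold if and only if $F$ is a mixture of super-Pareto distributions. In that case, the dominance in (C4) can be made strict for all weights in $\Delta_m^+$.*

Condition (C1) allows a dependence structure tailored to one weight vector. Under the assumption of (ii), this freedom gains nothing: if any structure works for any positive weights, then a mixture of independent and identical risks works for all weights. Condition (C3) expresses the criterion through interval probabilities alone. It asks that $F$ carry a multiple of the St. Petersburg probabilities on intervals whose lengths at least double.

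For tails at the critical order, the component can be taken to be Pareto(1) itself, up to scale. The proofs of all propositions are in Appendix A.

**Proposition 1.** *Let $F$ have an eventually almost decreasing density $f$. Suppose that $\liminf_{t\to\infty}t\bar F(t)<\infty$, or that $f$ is regularly varying with index less than $-1$. Then $F$ admits a penalty at $\theta\in\Delta_n^+$ if and only if $\liminf_{t\to\infty}t^2f(t)>0$.*

The Pareto(1) distribution shows that the order $1/t$ in (4) is optimal. On the other hand, no lower bound on $\bar F$ is sufficient for a penalty.

**Proposition 2.** *For every distribution $F_0$ on $\mathbb R$, there is a distribution $F$ with a decreasing density on $(0,\infty)$ such that $\bar F(t)\ge\bar F_0(t)$ for all large $t$, and $F$ admits no penalty at any $\theta\in\Delta_n^+$, for any $n$.*

Without a density, the answer can depend on arithmetic.

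**Proposition 3.** *For $\lambda>1$, let $F_\lambda$ give mass $(\lambda-1)\lambda^{-k-1}$ to $\lambda^k$ for $k=0,1,\dots$. Put $Q=\{0\}\cup\{\lambda^k:k\in\mathbb Z\}$. Then $F_\lambda$ admits a penalty at $(1/n,\dots,1/n)$ if and only if $r_1+\dots+r_n=n$ for some $r\in Q^n$ other than $(1,\dots,1)$.*

For $n=2$, the golden ratio admits a penalty, since $\lambda+\lambda^{-2}=2$, although $F_\lambda$ is discrete and so fails (C2). For $\lambda=3/2$, condition (C3) holds with $t_k=2^k$, but there is no penalty at $(1/2,1/2)$. Hence the density assumption in Theorem 1(ii) cannot be dropped. A transcendental $\lambda$ admits no penalty at equal weights for any $n$.

We finally consider how large the penalty can be, and which dependence structures can produce it. Let $\mathrm{VaR}_p$ be the left quantile at level $p$. A non-negative vector $\mathbf X$ is *multivariate regularly varying with index one* if the measures $t\,\mathbb P(\mathbf X/t\in\cdot)$ converge to a non-zero measure as $t\to\infty$. Convergence is tested on bounded continuous functions that vanish near the origin.

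**Proposition 4.** *Let $X_1,\dots,X_n\sim F$ be non-negative and arbitrarily dependent, with $t\bar F(t)\to c\in(0,\infty)$.*

*(i) If (1) holds for some $\theta\in\Delta_n^+$, then*

$$\int_0^1\Big(\mathrm{VaR}_p\Big(\sum_{i=1}^n\theta_iX_i\Big)-\mathrm{VaR}_p(X_1)\Big)\,\mathrm dp\le c\sum_{i=1}^n\theta_i\log\frac1{\theta_i}.$$

*Equality holds if, in addition, $t\,\mathbb P(X_i>t,X_j>t)\to0$ for all $i\ne j$.*

*(ii) If (1) holds for all $\theta\in\Delta_n^+$, then $(X_1,\dots,X_n)$ is multivariate regularly varying with index one.*

Weakly negatively associated Pareto(1) risks satisfy $\mathbb P(X_i>t,X_j>t)\le t^{-2}$, so they attain the bound in (i). The CEW model is therefore maximal: no other dependence between Pareto(1) risks gives a stochastically larger weighted average with a different distribution.

### 2.3 Proof of Theorem 1

Steps (a) and (b) turn (1) into a function $N$ that tends to zero, falls no faster than $1/t$, and can fall at $t$ only if $F$ has mass just above $t$. Step (c) deduces (i). Step (d) converts such a function into a super-Pareto distribution, and steps (e) and (f) prove (ii) and (iii).

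**(a)** Let $X_1,\dots,X_n\sim F$ be non-negative, and put $S=\sum_i\theta_iX_i$. For $\mathbf x\in[0,\infty)^n$ and $t>0$, define

$$J(\mathbf x,t)=(\theta\cdot\mathbf x)\wedge t-\sum_i\theta_i(x_i\wedge t),\qquad D(t)=\mathbb E[J(\mathbf X,t)],\qquad N(t)=\frac{D(t)}t.$$

Since the margins are identical,

$$D(t)=\int_0^t\big(\mathbb P(S>u)-\bar F(u)\big)\,\mathrm du. \tag{5}$$

Thus $D$ is continuous, and it is increasing if (1) holds. Moreover,

$$\frac{J(\mathbf x,t)}t=\begin{cases}\sum_i\theta_i(1-x_i/t)_+,&t\le\theta\cdot\mathbf x,\\[2pt] \sum_i\theta_i(x_i/t-1)_+,&t\ge\theta\cdot\mathbf x.\end{cases} \tag{6}$$

Hence $J\ge0$, and $J(\mathbf x,t)>0$ exactly when $\min_ix_i<t<\max_ix_i$. Also $0\le N(t)\le\mathbb E[(S/t)\wedge1]$, so $N\le1$ and $N(t)\to0$ as $t\to\infty$.

The function in (6) is locally Lipschitz in $t$, and it increases on the first branch. On the second branch, $t\ge\theta_ix_i$ for every $i$. Therefore, for almost every $t$,

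$$-\frac{\partial}{\partial t}\frac{J(\mathbf x,t)}t\le\sum_i\frac{\theta_ix_i}{t^2}\,\mathbf 1_{\{t<x_i\le t/\theta_i\}}.$$

Each term on the right involves a single coordinate, so its expectation does not involve the dependence structure. Integrating and taking expectations gives, for $0<t\le s$,

$$N(t)-N(s)\le\int_t^sh(u)\,\mathrm du,\qquad h(u)=\sum_i\frac{\theta_i}{u^2}\,\mathbb E\big[X\mathbf 1_{\{u<X\le u/\theta_i\}}\big]. \tag{7}$$

**(b)** Now let $X_1,\dots,X_n\sim F$ be real-valued, not all almost surely equal, and satisfy (1). There is $t_0\in\mathbb R$ with $\mathbb P(\min_iX_i<t_0<\max_iX_i)>0$.

Take $b<t_0$. The risks $(X_i-b)_+$ satisfy (1), so their function $D$ is increasing, and it is positive at $t_0-b$. By step (a), $\mathbb P(\min_iX_i<t<\max_iX_i)>0$ for every $t\ge t_0$.

We may therefore replace each $X_i$ by $(X_i)_+$. This preserves (1), leaves $F$ unchanged on $(0,\infty)$, and gives

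$$D(t)=tN(t)\text{ is increasing, and positive for all large }t. \tag{8}$$

**(c)** We prove (i). Put $\delta=\min_i\theta_i$ and $C=\sum_i1/\theta_i$. On $(0,\infty)$, the law of $VX$ has density

$$v(u)=\frac1{1-\delta}\,\mathbb E\big[X^{-1}\mathbf 1_{\{u<X\le u/\delta\}}\big].$$

On the event $u<X\le u/\theta_i$ we have $\theta_iX/u^2\le1/(\theta_iX)$. Hence $h\le Cv$.

Let $M(t)=\sup_{s\ge t}N(s)$ for $t>0$. This function is decreasing, takes values in $(0,1]$, and tends to zero. By (8),

$$tM(t)=\sup_{\gamma\ge1}\frac{D(\gamma t)}\gamma$$

is increasing. If $t\le r\le s$, then (7) gives $N(r)\le M(s)+C\int_t^sv$. The same bound is trivial for $r\ge s$. Thus

$$0\le M(t)-M(s)\le C\int_t^sv(u)\,\mathrm du.$$

Consequently $\bar G=M/M(0+)$ defines a continuous distribution on $(0,\infty)$. It is a component of the law of $VX$, and $t\bar G(t)$ is increasing. Finally, for some $\varepsilon>0$ and all $t\ge1$,

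$$\bar F(t)\ge\mathbb P(VX>t)\ge\varepsilon\bar G(t)\ge\varepsilon\bar G(1)/t,$$

which gives (4).

**(d)** The next lemma supplies the super-Pareto distribution.

**Lemma 1.** *Let $a>0$, $L\ge1$ and $w:[a,\infty)\to[0,\infty)$. Let $N:[a,\infty)\to(0,\infty)$ be continuous and tend to zero. Suppose that, for all $s\ge t\ge a$,*

$$tN(t)\le LsN(s)\quad\text{and}\quad N(t)-N(s)\le w(t)(s-t). \tag{9}$$

*Then there is an absolutely continuous super-Pareto distribution with support $[a,\infty)$ whose density is at most a constant multiple of $w$.*

*Proof.* Put $\phi=1/N$. We claim that

$$\phi(s)\le\phi(t)+4Lw(t)\phi(t)^2(s-t)\quad\text{for }s\ge t\ge a. \tag{10}$$

If $\phi(s)\le2\phi(t)$, then

$$\phi(s)-\phi(t)=\phi(s)\phi(t)\big(N(t)-N(s)\big)\le2w(t)\phi(t)^2(s-t).$$

Otherwise, choose $T\in(t,s)$ with $\phi(T)=2\phi(t)$. The second inequality in (9), applied to $t$ and $T$, gives $1/(T-t)\le2w(t)\phi(t)$. The first, applied to $T$ and $s$, gives

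$$\phi(s)\le L\phi(T)\frac sT\le2L\phi(t)\frac{s-t}{T-t}\le4Lw(t)\phi(t)^2(s-t).$$

This proves (10).

Let $\psi$ be the least concave majorant of $\phi$ on $[a,\infty)$. By (10) with $t=a$, it is finite and continuous, with $\psi(a)=\phi(a)$. Since it is concave and tends to infinity, it is strictly increasing.

Fix $t>a$ and put $\kappa=4Lw(t)\psi(t)^2$. Suppose that the right derivative satisfies $\psi'_+(t)>\kappa$, and consider the line $\ell(s)=\psi(t)+\kappa(s-t)$. On $[a,t]$, concavity gives $\ell\ge\psi\ge\phi$. On $[t,\infty)$, inequality (10) gives $\ell\ge\phi$. Minimality of $\psi$ then yields $\psi\le\ell$, with equality at $t$, contradicting $\psi'_+(t)>\kappa$.

Hence $\psi'_+/\psi^2\le4Lw$ on $(a,\infty)$. The survival function $\psi(a)/\psi$ is super-Pareto, and its density is at most $4L\psi(a)w$. ∎

**(e)** We prove (ii).

*(C1) implies (C2).* Take $N$ from steps (a) and (b), and choose $a>x_0\vee0$ with $D(a)>0$. By (8), the first inequality in (9) holds with $L=1$. For $u\ge t\ge a$, condition (3) gives

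$$h(u)\le Kf(t)\sum_i\frac{\theta_i}{u^2}\int_u^{u/\theta_i}x\,\mathrm dx\le KCf(t).$$

By (7), the second inequality in (9) holds with $w=KCf$. Lemma 1 gives a super-Pareto component. For later use, we record its form: there are $\varepsilon\in(0,1]$ and a continuous, concave, increasing, unbounded function $\psi$ with

$$\psi(a)=1\quad\text{and}\quad\varepsilon\psi'/\psi^2\le f\ \text{ a.e. on }[a,\infty). \tag{11}$$

*(C2) implies (C4).* Write $F$ as in (2). With probability $\varepsilon$, draw $X_1,\dots,X_m$ independently from $G$. Otherwise, set them all equal to a single draw from $H$. The margins are $F$, and the risks are not all almost surely equal. Relation (1) holds in the first case by CEW and is an equality in the second, so it holds for the mixture. Clearly, (C4) implies (C1).

*(C2) implies (C3).* Let the component be the law of $\varphi(Y)$. Choose an integer $k_0\ge0$ such that $\varphi$ is strictly increasing on $[2^{k_0},\infty)$, and put $t_k=\varphi(2^{k+k_0})$. By convexity, the increments of $t_k$ at least double. Also $\mathbb P(t_k<X\le t_{k+1})\ge\varepsilon2^{-k-k_0-1}$.

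*(C3) implies (C2).* After discarding finitely many intervals and decreasing $c$, assume $t_1\ge x_0$. Both conditions and (3) are invariant under translation, so we may also assume $t_1=t_2-t_1$. Induction gives $0<t_k\le t_{k+1}-t_k$, and hence $t_{k+1}\ge2t_k$.

Let $\nu\le F$ be the measure on $(t_1,\infty)$ whose restriction to $(t_k,t_{k+1}]$ is the multiple of $F$ with mass $c2^{-k}$. Put $N(t)=\nu((t,\infty))$. Then $c2^{-k}\le N\le c2^{1-k}$ on $[t_k,t_{k+1}]$.

Let $t\le s$, with $t\in[t_j,t_{j+1})$ and $s\in[t_k,t_{k+1})$. Then $N(t)/N(s)\le2^{k-j+1}$ and $s/t\ge2^{k-j-1}$, so $tN(t)\le4sN(s)$. By (3), we also have $N(t)-N(s)\le Kf(t)(s-t)$. Lemma 1 applies with $a=t_1$, $L=4$ and $w=Kf$.

**(f)** We prove (iii). If $F$ is a mixture of super-Pareto distributions, draw the risks independently given the mixing variable. The CEW theorem then gives (C4).

Conversely, assume (C1) and take the component in (11). Since $f$ is decreasing, translating this component to the left preserves (11). We may thus assume $a=z$. Call the component $G$ and its density $g$, so that $\varepsilon g\le f$.

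With this $G$, the construction in step (e) gives strict dominance. Indeed, the difference between the two survival functions is $\varepsilon$ times the corresponding difference for independent draws from $G$, which is positive on $(z,\infty)$.

For the mixture representation, let $G$ be the law of $\varphi(Y)$, with $\varphi=z$ on $(-\infty,1]$. Put $p=\varepsilon/2$ and $Z=\varphi(pY)$. The distribution function of $Z$ on $[z,\infty)$ is $G_p=1-p\bar G$. The ratio $F/G_p$ is increasing there, because almost everywhere

$$fG_p-pgF\ge(1-p)f-pg\ge0.$$

It is continuous and runs from $0$ to $1$, so it is the distribution function of a random variable $A$, which we take independent of $Y$. Then $A\vee Z\sim F$. Given $A=b$, the variable $b\vee\varphi(pY)$ is super-Pareto. This completes the proof. ∎

### 2.4 A few remarks

**Remark 1 (Dominance in the tail only).** Suppose that $\mathbb P(\sum_i\theta_iX_i>t)\ge\bar F(t)$ only for $t\ge t_0$. Then the risks $X_i\vee t_0$ satisfy (1), and (C3) depends only on the tail of $F$. Consider, therefore, an eventually almost decreasing density that fails (C3). Under any dependence, either the $X_i\vee t_0$ coincide almost surely for some $t_0$, or diversification strictly reduces the exceedance probability at arbitrarily large thresholds.

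**Remark 2 (Sources of ideas).** Truncation has been used to study dependent sums without finite mean by Simons (1977) and Puccetti et al. (2019). Least concave majorants are a standard tool for quasi-concave functions (Bennett and Sharpley 1988). The closure of (1) under mixtures, used in steps (e) and (f), is part of Theorem 3 of Chen, Lin and Wang (2026). Distributions with $t\bar G(t)$ increasing are the completely subscalable distributions of Vincent (2025).

**Remark 3 (St. Petersburg games).** For independent St. Petersburg games, Csörgő and Simons (2006) identified the integral in (5), taken over the whole half-line, with the entropy of the weights for admissible pooling strategies. Kevei (2007) treated biased coins, where algebraic conditions arise. Propositions 3 and 4(i) are related statements in which the dependence is unrestricted.

**Remark 4 (Tail dependence).** Proposition 4(ii) requires a limiting tail dependence structure to exist, and no such structure is excluded. Let $\mathbf W$ be any random point of $\Delta_n$ with $\mathbb E[W_i]=1/n$, independent of $Y$, and put $X_i=1\vee(W_iY)$. For $t\ge1$,

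$$\mathbb P(\theta\cdot\mathbf X>t)\ge\mathbb P\big((\theta\cdot\mathbf W)Y>t\big)=\frac1{nt}=\mathbb P(X_i>t).$$

Thus (1) holds for all weights, and the spectral measure of $\mathbf X$ is the law of $\mathbf W$.

## 3 Conclusion

For identically distributed risks with an eventually almost decreasing density, a diversification penalty is possible under some dependence structure exactly when the margin has a super-Pareto component. Within this class, the CEW theorem and mixing already reach every margin that can be reached.

The result concerns the existence of a dependence structure. For a prescribed structure, such as independence, it gives only a necessary condition. We have not characterized the admissible margins without a density assumption, where Proposition 3 shows that arithmetic enters, nor have we treated risks with different margins.

## Appendix A. Proofs of all other results

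**Proof of Proposition 1.** If $\liminf t^2f(t)>0$, the law of $aY$ is a component of $F$ for large $a$, and Theorem 1(ii) applies.

Conversely, suppose that $F$ admits a penalty. If $f$ is regularly varying with index $-\alpha-1$, where $\alpha>0$, Karamata's theorem gives $t^2f(t)\sim\alpha t\bar F(t)$, and (4) finishes the proof.

If $\liminf t\bar F(t)<\infty$, take $\psi$ from (11). By concavity, $\psi'_+(t)$ and $\psi(t)/t$ have a common limit $\beta\ge0$. Since $\varepsilon t/\psi(t)\le t\bar F(t)$, we have $\beta>0$. Hence $t^2\psi'_+(t)/\psi(t)^2\to1/\beta$, and $s^2f(s)\ge\varepsilon/(2\beta)$ for almost every large $s$. For any large $t$, choose such an $s$ in $[t,2t]$. Then (3) gives $t^2f(t)\ge\varepsilon/(8K\beta)$. ∎

**Proof of Proposition 2.** Let $q_k=2^{1-3^k}$ for $k\ge0$. Choose $0<b_0<b_1<\cdots$ tending to infinity, with $\bar F_0(b_{k-1}/2)\le q_k/2$ for $k\ge1$. Let $B$ take values in $\{b_0,b_1,\dots\}$ with $\mathbb P(B\ge b_k)=q_k$. Let $F$ be the law of $UB$, where $U$ is uniform on $(0,1)$ and independent of $B$.

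The density $f(t)=\mathbb E[B^{-1}\mathbf 1_{\{B>t\}}]$ is decreasing on $(0,\infty)$. For $b_{k-1}/2\le t<b_k/2$, we have $\bar F(t)\ge q_k/2\ge\bar F_0(t)$.

Suppose that $F$ admits a penalty, and take $\psi$ from (11). For large $k$, put $y_k=\psi(b_k)\ge1$. Since $f\le1/b_k$ on $(b_{k-1},b_k)$, right-continuity of $\psi'_+$ gives $\psi'_+(b_{k-1})\le y_{k-1}^2/(\varepsilon b_k)$. By concavity,

$$y_k\le y_{k-1}+y_{k-1}^2/\varepsilon\le2y_{k-1}^2/\varepsilon.$$

Thus $\log y_k=O(2^k)$. However, $\varepsilon/y_k\le\bar F(b_k)\le q_{k+1}$, so $\log y_k\ge3^{k+1}\log2-O(1)$. This is a contradiction. ∎

**Proof of Proposition 3.** Suppose that a vector $r$ as in the statement exists. It is non-constant. For each $k\in\mathbb Z$ with $\lambda^k\max_ir_i>1$, spread mass $\varepsilon\lambda^{-k}$ uniformly over the coordinate permutations of

$$\big(1\vee\lambda^kr_1,\dots,1\vee\lambda^kr_n\big).$$

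This defines a finite measure $\mu$ with identical margins $\mu_1$, supported on $\{1,\lambda,\lambda^2,\dots\}$. For $j\ge1$,

$$\mu_1(\{\lambda^j\})=\frac\varepsilon n\sum_ir_i\lambda^{-j}=\varepsilon\lambda^{-j}.$$

The coordinate average of the $k$th vector is at least $1\vee\lambda^k$. Hence, for $j\ge1$, the $\mu$-mass of the vectors with average at least $\lambda^j$ is at least $\varepsilon\sum_{k\ge j}\lambda^{-k}=\mu_1([\lambda^j,\infty))$. For $j=0$, both quantities equal the total mass of $\mu$.

For small $\varepsilon$ we have $\mu_1\le F_\lambda$. Placing the remaining mass $F_\lambda-\mu_1$ on the diagonal gives a joint distribution that satisfies (1) and is not concentrated on the diagonal.

Conversely, suppose that no such $r$ exists but that $F_\lambda$ admits a penalty. The set of $r\in Q^n\setminus\{(1,\dots,1)\}$ with average in $[1,\lambda]$ is compact, because $Q$ is closed and $1$ is isolated in $Q$. The average is therefore at least $1+\eta$ on this set, for some $\eta>0$.

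Let $R$ be the largest integer power of $\lambda$ not exceeding $S$, and let $E$ be the event that the $X_i$ are not all equal. Taking $r=\mathbf X/R$ shows that $S-R\ge\eta S/\lambda$ on $E$. Since $X_1$ takes values in the powers of $\lambda$, relation (1) gives $X_1\le_{\rm st}R$. By (6),

$$\mathbb E[S\wedge t-R\wedge t]\le D(t)\le t\,\mathbb P\big(\max_iX_i>t\big)\le n.$$

Monotone convergence gives $\mathbb E[S-R]\le n$, and hence $\mathbb E[S\mathbf 1_E]<\infty$. Now $0\le J(\mathbf X,t)\le S\mathbf 1_E$, and $J(\mathbf X,t)\to0$ as $t\to\infty$. By dominated convergence, $D(t)\to0$, contradicting (8). ∎

**Proof of Proposition 4.** Write $D_\theta$ for the function in (5). Under (1), the integral in (i) equals $D_\theta(\infty)$, since both measure the area between two ordered distribution functions. Letting $s\to\infty$ in (7) gives

$$D_\theta(t)\le t\int_t^\infty h(u)\,\mathrm du=\sum_i\theta_i\,\mathbb E\big[(X_1\wedge(t/\theta_i)-t)_+\big]=\sum_i\theta_i\int_t^{t/\theta_i}\bar F(u)\,\mathrm du.$$

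The right-hand side tends to $c\sum_i\theta_i\log(1/\theta_i)$, which proves the bound.

Put $\Lambda_t=t\,\mathbb P(\mathbf X/t\in\cdot)$ and $c^*=\sup_{u>0}u\bar F(u)<\infty$. Then

$$\Lambda_t\big(\max_ix_i>u\big)\le nc^*/u\quad\text{for all }t,u>0. \tag{12}$$

By Prokhorov's theorem and a diagonal argument, every sequence $t_k\to\infty$ has a subsequence along which $\Lambda_t$ converges to a measure $\Lambda$ on $[0,\infty)^n\setminus\{0\}$. Each such limit satisfies (12), and $\Lambda(x_i>u)=c/u$ for all $i$ and $u>0$.

Under the additional assumption in (i), every limit is concentrated on the coordinate axes, with density $c/y^2$ on each. The function $J(\cdot,1)$ is bounded and continuous, and it vanishes on $[0,1]^n$. Therefore

$$D_\theta(t)=\int J(\mathbf x,1)\,\Lambda_t(\mathrm d\mathbf x)\longrightarrow c\sum_i\theta_i\int_1^\infty\frac{y\wedge\theta_i^{-1}-1}{y^2}\,\mathrm dy=c\sum_i\theta_i\log\frac1{\theta_i}.$$

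For (ii), it remains to show that the subsequential limit is unique. Given $\mathbf s\in(0,\infty)^n$, put $\sigma=\sum_is_i$, $\theta=\mathbf s/\sigma$, and

$$g_{\mathbf s}(\mathbf x)=\sum_i\theta_ie^{-\sigma x_i}-e^{-\mathbf s\cdot\mathbf x}.$$

This function is bounded and continuous, and it is $O(|\mathbf x|^2)$ at the origin. By (12), the contribution of $\{\max_ix_i\le\rho\}$ to its integral is $O(\rho)$, uniformly in $t$. Its integrals thus converge along every convergent subsequence. On the other hand, (1) and monotone convergence give

$$\int g_{\mathbf s}\,\mathrm d\Lambda_t=\sigma\int_0^\infty e^{-\sigma u/t}\big(\mathbb P(\theta\cdot\mathbf X>u)-\bar F(u)\big)\,\mathrm du\longrightarrow\sigma D_\theta(\infty)<\infty.$$

So $\int g_{\mathbf s}\,\mathrm d\Lambda$ is the same for all limits $\Lambda$.

Let $\mathbf v=\mathbf e_i-\mathbf e_j$ be the difference of two unit coordinate vectors. Along $\mathbf v$, the number $\sigma$ is constant and $\theta$ is affine. For small $\rho>0$,

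$$2g_{\mathbf s}(\mathbf x)-g_{\mathbf s+\rho\mathbf v}(\mathbf x)-g_{\mathbf s-\rho\mathbf v}(\mathbf x)=2e^{-\mathbf s\cdot\mathbf x}\big(\cosh(\rho(x_i-x_j))-1\big).$$

Divide by $\rho^2$ and let $\rho\downarrow0$. The quotient is non-negative and decreases as $\rho\downarrow0$, so dominated convergence shows that

$$\int(x_i-x_j)^2e^{-\mathbf s\cdot\mathbf x}\,\Lambda(\mathrm d\mathbf x)$$

is finite and the same for all limits. By uniqueness of Laplace transforms, the limits agree on $\{x_i\ne x_j\}$ for each pair $i,j$, and hence off the diagonal. They also agree on the diagonal, because $\Lambda(x_1>u)=c/u$ for all $u>0$. ∎
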